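# THE EVALUATION COMPLEXITY OF NONMONOTONE AFFINE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quasi-Newton method solves a generalized equation $0\in F(x)+N_C(x)$ from values of $F$ alone. We ask how many values are needed when $C$ is compact and convex, $F$ is not monotone, and no good starting point is known. Arithmetic is not counted.

Let $C$ be a cube of diameter 2 in $R^n$, and let $F$ be affine with derivative of Frobenius norm at most $H$. We prove that, for large $n$ and $H/\varepsilon$, the worst-case number of evaluations needed for accuracy $\varepsilon$ is of order $\min\{n,H^2/\varepsilon^2\}$. Josephy's form of Broyden's method attains the bound $H^2/\varepsilon^2$ without modification. The lower bound holds for every randomized method that sees only values of $F$.

The proof rests on an exact result for problems whose unknown part is a matrix of independent Gaussian entries. We find the least mean square residual attainable with $k$ evaluations when $k\to\infty$ and $k=o(n)$. For a random affine family on the cube, and a random polynomial family on the ball, we obtain explicit thresholds. Across them, the cost of a fixed small accuracy jumps from bounded to at least proportional to $n$.

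AMS Subject Classification: 90C33, 90C53, 65K15, 68Q17

Key Words: Variational Inequalities, Broyden's Method, Lower Bounds, Random Matrices.

## Significance and Explanation

In many equilibrium models the constraints are known explicitly, while each value of the demand or cost function requires an expensive computation. Quasi-Newton methods were designed for this situation. Their theory, however, assumes either a start near the solution or a structure such as monotonicity.

For affine problems with bounded constraints, this paper removes both assumptions. It also shows that in high dimension no method using function values improves on Broyden's worst-case rate by more than a constant factor. The difficult problems are not contrived: a random problem with simple bounds is difficult as soon as the coupling between its variables passes an explicit value.

## 1. Introduction.

We first fix the problem and two measures of accuracy. Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\Pi_C$ is the projection onto $C$.

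**Definition 1.** Let $C\subset R^n$ be nonempty, compact and convex, with diameter $D$. Its normal cone at $x\in C$ is $N_C(x):=\{z\mid \langle z,u-x\rangle\le0\ \forall u\in C\}$. For continuous $F$, the associated *generalized equation* asks for $x\in C$ with
$$0\in F(x)+N_C(x).\tag{1}$$

**Definition 2.** For $x\in C$, put
$$\operatorname{res}(x):=\operatorname{dist}(0,F(x)+N_C(x)),\qquad \operatorname{gap}(x):=\max_{u\in C}\langle F(x),x-u\rangle .$$

Both vanish exactly at the solutions of (1). Moreover,
$$\|x-\Pi_C(x-F(x))\|^2\le\operatorname{gap}(x)\le D\operatorname{res}(x).\tag{2}$$
For the first inequality, take $u=\Pi_C(x-F(x))$ and use $\langle x-F(x)-u,x-u\rangle\le0$. The second follows from the definition of $N_C$.

Josephy [14] extended quasi-Newton methods to (1). He proved superlinear convergence to a strongly regular solution, provided the initial point and matrix are accurate enough. His argument uses the fact that the estimates for a secant update do not depend on how the steps are produced.

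When $C$ is compact, this fact has a global consequence, because every subproblem is then solvable however poor the matrix may be. One can therefore ask how many evaluations his method needs from an arbitrary start, and whether any method needs fewer.

**Definition 3.** A *method with $k$ evaluations* chooses $k$ points of $R^n$ in succession, receives the value of $F$ at each, and returns a point of $C$. Every choice is a Borel function of the values already received and of a random seed independent of $F$.

Such a method knows $C$ and has unlimited memory and arithmetic. It has no access to derivatives or to products with $F'(x)^T$, and our lower bounds make no claim about methods that do.

Section 2 describes the iteration and earlier work. In Section 3 we prove that Broyden's method converges globally for affine $F$, at a rate independent of dimension, and we extend it to smooth $F$ by using nonlinear models. Section 4 contains the central result, a formula for the best residual attainable on Gaussian problems. We derive two sharp thresholds from it in Section 5. In Section 6 we show that the rate of Section 3 is optimal, up to a constant, for affine problems on a cube of high dimension.

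## 2. Quasi-Newton Methods.

We treat affine and nonlinear models together. Let $\varphi$ be a known map from $C$ into a real Hilbert space $\mathcal H$, and let $B_k:\mathcal H\to R^n$ be bounded and linear. For such maps, $\|\cdot\|_F$ denotes the Hilbert–Schmidt norm. Given $x_k\in C$, choose $x_{k+1}\in C$ with
$$0\in F(x_k)+B_k\big(\varphi(x_{k+1})-\varphi(x_k)\big)+N_C(x_{k+1}).\tag{3}$$
With $s_k:=\varphi(x_{k+1})-\varphi(x_k)$, set
$$B_{k+1}:=B_k+\frac{\big(F(x_{k+1})-F(x_k)-B_ks_k\big)\langle s_k,\cdot\rangle}{\|s_k\|^2}.\tag{4}$$
If $s_k=0$, we stop and take all later iterates equal to $x_{k+1}$. For $\varphi(x)=x$, this is the method tested in [14, Section 5].

The local theory of that method has been developed further by Bonnans [3] and by Aragón Artacho, Belyakov, Dontchev and López [1]. Moré and Trangenstein [20] proved global convergence of a modified Broyden method for nonsingular linear equations.

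For monotone problems, Nemirovski [21] gives bounds that involve the Lipschitz constant but not the dimension, and Jiang and Mokhtari [13] give global quasi-Newton rates for equations. For zero-sum games, Karmarkar, O'Carroll and Sidford [15] save evaluations by charging low-rank corrections of a model to a Frobenius norm. The general device of solving a surrogate problem and learning from its failure appears in Komargodski, Naor and Yogev [16].

Without monotonicity, Hirsch, Papadimitriou and Vavasis [11] and Rubinstein [24] construct hard fixed point problems. Their maps hide exponentially long paths and are far from affine. The closest affine result known to us is that of Göös and Rubinstein [9], who show that approximate equilibria of $n\times n$ bimatrix games require $n^{2-o(1)}$ bits of communication. This yields $n^{1-o(1)}$ evaluations of limited precision, for specially constructed games in a different normalization. Our bounds are tight up to constants, allow exact real values, and hold for typical members of a simple random family. For linear regression, lower bounds from random matrices are proved in [5].

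Several ideas in Section 4 come from the study of disordered systems. Gaussian conditioning is used by Bolthausen [2], and orthogonalization of queries by Montanari and Wu [19]. Building a point from small orthogonal increments is due to Subag [26] and Montanari [18]. The optimality results of [19] and of Huang and Sellke [12] concern other problems, and restrict the algorithm to a fixed number of iterations or to Lipschitz dependence on the data. Here any rule is allowed, with up to a small multiple of $n$ evaluations.

We end this section with three known facts. From now on $Z,Z',Z''$ are independent Gaussian vectors in $R^n$ with mean zero and covariance $I/n$.

**Lemma 1** (Hartman and Stampacchia [10]). *Under the assumptions of Definition 1, (1) has a solution.*

**Lemma 2** (see [4], [7]). *If $f:R^n\to R$ is $L$-Lipschitz and $u>0$, then*
$$\operatorname{Var}f(Z)\le L^2/n,\qquad \Pr\{f(Z)>Ef(Z)+u\}\le \exp(-nu^2/2L^2).$$
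*A matrix whose columns are at most $n$ independent copies of $Z$ has operator norm at most 3 with probability at least $1-\exp(-n/2)$.*

**Lemma 3.** *Let $G$ be an $n\times N$ matrix of independent $\mathcal N(0,1/n)$ entries, and let $\omega$ be independent of $G$. Let $v_1,\dots,v_m$ be orthonormal, with $v_j$ a Borel function of $\omega,Gv_1,\dots,Gv_{j-1}$. Then the vectors $g_j:=Gv_j$ are independent copies of $Z$, independent of $\omega$.*

**Proof.** Let $\mathcal F_j$ be generated by $\omega,g_1,\dots,g_j$, and let $P_j$ be the projector onto the span of $v_1,\dots,v_j$. We keep this notation below. Let $\tilde G$ be an independent copy of $G$.

We claim that, given $\mathcal F_j$, the matrix $G(I-P_j)$ has the law of $\tilde G(I-P_j)$. This is clear for $j=0$. Suppose it holds for $j-1$. Given $\mathcal F_{j-1}$, the vector $v_j$ is fixed, so $(g_j,G(I-P_j))$ has the law of $(\tilde Gv_j,\tilde G(I-P_j))$. The members of this pair are independent, and the first has the law of $Z$. The claim and the lemma follow by induction. ∎

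## 3. Global Convergence.

The upper bound combines Lemma 1 with the Frobenius norm identity for Broyden's update used in [6] and [20].

**Theorem 1.** *Let $C$ be as in Definition 1, let $\varphi:C\to\mathcal H$ be 1-Lipschitz, and suppose $F(x)=b+A\varphi(x)$ with $A$ bounded and linear. Let $x_0\in C$ and $B_0$ be arbitrary, and put $H:=\|A-B_0\|_F$. Then every subproblem (3) is solvable. Whichever solutions are chosen, the following hold.*

*(a) We have $\sum_{k\ge1}\operatorname{res}(x_k)^2\le D^2H^2$. Hence every accumulation point solves (1), and*
$$\min_{1\le j\le k}\operatorname{gap}(x_j)\le D^2H/\sqrt k .$$

*(b) Suppose there are $x^*$ and $\gamma$ such that $\|x-x^*\|\le\gamma\operatorname{res}(x)$ whenever $\operatorname{res}(x)$ is small enough. Then $x_k\to x^*$ Q-superlinearly.*

**Proof.** Solvability follows from Lemma 1. Put $E_k:=A-B_k$. Since $F(x_{k+1})-F(x_k)=As_k$, relation (3) becomes
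$$E_ks_k\in F(x_{k+1})+N_C(x_{k+1}).$$
If $s_k=0$, then $x_{k+1}$ is a solution, and we set $\eta_j:=0$ for $j\ge k$. Otherwise let $\eta_k:=\|E_ks_k\|/\|s_k\|$. By (4), $E_{k+1}$ is $E_k$ composed with the projector onto $s_k^\perp$. Thus $\|E_{k+1}\|_F^2=\|E_k\|_F^2-\eta_k^2$, and so
$$\sum_k\eta_k^2\le H^2,\qquad \operatorname{res}(x_{k+1})\le\eta_k\|x_{k+1}-x_k\|\le\eta_kD .$$
Part (a) follows from (2) and the continuity of the gap.

Under the hypothesis of (b), for large $k$ we have
$$\|x_{k+1}-x^*\|\le\gamma\eta_k\big(\|x_{k+1}-x^*\|+\|x_k-x^*\|\big).$$
Since $\eta_k\to0$, this proves (b). ∎

Suppose (1) has exactly one solution. The hypothesis of (b) then holds if $F$ is continuously differentiable and the solution is strongly regular [22]. It also holds if $F$ is affine and $C$ is a polytope [23].

Taking $\varphi(x)=x$ covers all affine maps, and taking a scaled vector of monomials covers polynomials of a given degree. One may also let $\mathcal H$ be the Sobolev space of order greater than $n/2+1$, with $\varphi(x)$ a fixed multiple of the element representing evaluation at $x$. This covers every $F$ that is $C^\infty$ near $C$.

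For nonlinear $\varphi$ the subproblems are nonlinear. Even for $\varphi(x)=x$ they may be expensive to solve, but they never require a new value of $F$.

## 4. The Best Attainable Residual.

Throughout this section $N\ge n$, and $G$ is as in Lemma 3. We are given an $L$-Lipschitz map $T$ from $R^n$ into the unit ball of $R^N$, where $L\ge1$. The aim is to make
$$R(z):=\|z-T(Gz)\|$$
small. A *method with $k$ products* is defined as in Definition 3, except that it receives $Gz$ at each chosen $z\in R^N$ and returns a point of the unit ball.

To see the connection with (1), let $C$ lie in the unit ball and let $F(x)=x-b-\sigma Gx$, with $b$ and $\sigma>0$ known. An evaluation of $F$ is then equivalent to a product. With $T(y)=\Pi_C(b+\sigma y)$, the quantity $R(x)^2$ is the left side of (2).

**Definition 4.** Let $T_s(y):=E\,T(y+\sqrt s\,Z')$. For $0\le t\le q\le1$, put
$$\psi_q(t):=E\|T_{q-t}(\sqrt t\,Z)\|^2=E\big\langle T(\sqrt t\,Z+\sqrt{q-t}\,Z'),\,T(\sqrt t\,Z+\sqrt{q-t}\,Z'')\big\rangle .$$
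For $q>0$, let $\chi_q$ be the greatest convex function on $[0,q]$ that vanishes at $0$ and is at most $\psi_q$. Define $\rho\ge0$ by
$$J(q):=\int_0^q\Big(1-\sqrt{\chi_q'(t)}\Big)^2dt,\qquad \rho^2:=\inf_{0<q\le1}J(q).$$

Thus $\psi_q(t)$ measures how much of $T(\sqrt q\,Z)$ can be predicted once a fraction $t/q$ of the variance of its argument has been revealed. It takes values in $[0,1]$ and is jointly continuous in $(q,t)$.

**Lemma 4.** *Let $0<q\le1$ and $\Phi(q):=\int_0^q\sqrt{\chi_q'}$.*

*(a) The function $\psi_q$ is nondecreasing and convex, and $\psi_q'(q)=n^{-1}E\|T'(\sqrt q\,Z)\|_F^2$.*

*(b) $J(q)=q+\psi_q(q)-2\Phi(q)$.*

*(c) If $\eta\ge0$ and $\int_0^tf^2\le\psi_q(t)+\eta$ for all $t\le q$, then $\int_0^qf\le\Phi(q)+\sqrt\eta$.*

*(d) $\sqrt{J(q)}\ge|\sqrt q-\sqrt{\psi_q(q)}|$, and $\sqrt{J(q)}\ge\sqrt t-\sqrt{\psi_q(t)}$ for all $t\le q$.*

**Proof.** Expand $T(\sqrt q\,Z)$ in Hermite polynomials of $\sqrt n\,Z$, and let $\alpha_j$ be the mean square norm of the part of degree $j$. The standard identities for this expansion give
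$$\psi_q(t)=\sum_j\alpha_j(t/q)^j,\qquad \sum_jj\alpha_j=\frac qnE\|T'(\sqrt q\,Z)\|_F^2 .$$
This proves (a).

If $\psi_q(0)=0$, put $\tau:=0$. Otherwise let $\tau$ minimize $\psi_q(t)/t$ on $(0,q]$. By convexity of $\psi_q$, the function $\chi_q$ is linear on $[0,\tau]$ and equals $\psi_q$ on $[\tau,q]$. In particular $\chi_q(q)=\psi_q(q)$, which gives (b). The triangle inequality in $L^2(0,t)$ gives $\sqrt{J(q)}\ge|\sqrt t-\sqrt{\chi_q(t)}|$, and (d) follows.

For (c), first let $\eta=0$. Fix $\epsilon>0$ and put $\lambda:=(\sqrt{\chi_q'}+\epsilon)^{-1}$. This function is nonincreasing and is constant on $(0,\tau)$. Up to null sets, each nonempty upper level set of $\lambda$ is therefore an interval $(0,t)$ with $t\ge\tau$. For such $t$ we have $\int_0^tf^2\le\psi_q(t)=\int_0^t\chi_q'$. Integration over the levels yields
$$\int_0^q\lambda f^2\le\int_0^q\lambda\chi_q'\le\Phi(q).$$
Since $2f\le\lambda f^2+1/\lambda$, we obtain $2\int_0^qf\le2\Phi(q)+\epsilon q$. Now let $\epsilon\to0$.

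For $\eta>0$, replace $f$ by zero on an initial interval over which $f^2$ has integral $\min\{\eta,\int_0^qf^2\}$. The new function satisfies the hypothesis with $\eta=0$. The discarded part has integral at most $\sqrt\eta$, by the Cauchy–Schwarz inequality. ∎

We can now state the main theorem.

**Theorem 2.** *Let $G$, $T$ and $\rho$ be as above.*

*(a) Let $1\le m\le n$ and $\theta:=\frac mn\big(1+\log\frac nm\big)$. The output $z$ of any method with fewer than $m$ products satisfies*
$$R(z)^2\ge\rho^2-40L\,\theta^{1/4}$$
*with probability at least $1-2\exp(-m/2)$.*

*(b) If $2\le m\le n^{1/5}$, some deterministic method with $m-1$ products has*
$$E\,R(z)^2\le\rho^2+8L/\sqrt m .$$

*Consequently, if $L$ is fixed, $k\to\infty$ and $k/n\to0$, then the infimum of $E\,R(z)^2$ over all methods with $k$ products is $\rho^2+o(1)$, uniformly in $T$.*

The reason for (a) is that each new direction is chosen before its image under $G$ is seen. It can therefore correlate only with the part of $T(Gz)$ that is predictable at that moment.

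**Proof of (a).** We may assume that the method makes exactly $m-1$ queries $z_1,\dots,z_{m-1}$. Call its output $z_m$. Apply the Gram–Schmidt process, inserting a new direction by a fixed rule whenever $z_j$ supplies none. This gives orthonormal $v_1,\dots,v_m$ with $z_j$ in the span of $v_1,\dots,v_j$.

Each answer $Gz_j$ is a known combination of $g_1,\dots,g_j$, so Lemma 3 applies. The output has the form $z(\xi):=\sum_j\xi_jv_j$ with $\|\xi\|\le1$. We will bound $R(z(\xi))$ for all such $\xi$ at once.

First fix a nonrandom $\xi\ne0$ in the unit ball of $R^m$, and put
$$t_i:=\sum_{j\le i}\xi_j^2,\qquad q:=t_m,\qquad y_i:=\sum_{j\le i}\xi_jg_j,\qquad y:=y_m=Gz(\xi).$$
By Lemma 3, $y_i$ has the law of $\sqrt{t_i}\,Z$, and
$$M_i:=E[T(y)\mid\mathcal F_i]=T_{q-t_i}(y_i).\tag{5}$$
Let $u:=3L\sqrt\theta$. By Lemma 2, each of the following $2m+1$ inequalities fails with probability at most $\exp(-9n\theta/2)$.

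(i) For $1\le i\le m$: $\|M_{i-1}\|\le\sqrt{\psi_q(t_{i-1})}+u$. Indeed, the left side is an $L$-Lipschitz function of $y_{i-1}$ with mean square $\psi_q(t_{i-1})$.

(ii) For $1\le i\le m$: $\|P_i(T(y)-M_{i-1})\|\le L\sqrt{m/n}+u$. To see this, condition on $\mathcal F_{i-1}$, which fixes $v_1,\dots,v_i$. The left side is then an $L$-Lipschitz function of the Gaussian vector $y-y_{i-1}$. Its mean square is the sum over $j\le i$ of the conditional variances of $\langle v_j,T(y)\rangle$, which is at most $mL^2/n$.

(iii) $\|T(y)\|\ge\sqrt{\psi_q(q)}-L/\sqrt n-u$. Here the left side has mean square $\psi_q(q)$ and variance at most $L^2/n$, so its mean is at least $\sqrt{\psi_q(q)}-L/\sqrt n$.

Suppose all these inequalities hold, and put $\delta:=7L\sqrt\theta$. We have $m/n\le\theta\le1$, and both $\|T\|$ and $\psi_q$ are at most 1. Hence
$$\|P_iT(y)\|^2\le\psi_q(t_{i-1})+2\delta,\qquad \|T(y)\|^2\ge\psi_q(q)-2\delta .$$
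For each $j$ with $\xi_j\neq0$, define $f:=\langle v_j,T(y)\rangle/\xi_j$ on $(t_{j-1},t_j]$. Then $\int_0^qf=\langle z(\xi),T(y)\rangle$. For $t\in(t_{i-1},t_i]$ we have
$$\int_0^tf^2\le\|P_iT(y)\|^2\le\psi_q(t)+2\delta .$$
Parts (b) and (c) of Lemma 4 now give
$$R(z(\xi))^2=q+\|T(y)\|^2-2\int_0^qf\ \ge\ \rho^2-2\delta-2\sqrt{2\delta}.\tag{6}$$

It remains to let $\xi$ vary. Choose a $\sqrt{m/n}$-net of the unit ball of $R^m$ consisting of at most $(3\sqrt{n/m})^m$ nonzero vectors. Since $2m+1\le3^m$, the probability that (6) fails somewhere on the net is at most
$$(9\sqrt{n/m})^m\exp(-9n\theta/2)\le\exp(-2m).$$
Except with probability $\exp(-n/2)$, the matrix with columns $g_1,\dots,g_m$ has norm at most 3. In that case $\xi\mapsto R(z(\xi))$ is $4L$-Lipschitz and bounded by 2 on the unit ball, so its square is $16L$-Lipschitz. Thus every $\xi$ in the ball satisfies
$$R(z(\xi))^2\ge\rho^2-14L\sqrt\theta-2\sqrt{14L}\,\theta^{1/4}-16L\sqrt\theta\ge\rho^2-40L\theta^{1/4}.$$
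This proves (a).

**Proof of (b).** Choose $q$ with $J(q)\le\rho^2+m^{-1/2}$. Put $\Delta:=q/m$, $t_j:=j\Delta$, and
$$b_1:=0,\qquad b_j:=\big(\chi_q(t_{j-1})-\chi_q(t_{j-2})\big)^{1/2}\quad(2\le j\le m).$$
Then
$$\sum_{i\le j}b_i^2=\chi_q(t_{j-1})\le\psi_q(t_{j-1}).\tag{7}$$
By the Cauchy–Schwarz inequality, applied on each subinterval,
$$\sqrt\Delta\sum_jb_j\ge\int_0^{q-\Delta}\sqrt{\chi_q'}\ge\Phi(q)-m^{-1/2}.\tag{8}$$

At step $j=1,\dots,m$, the method forms
$$y_{j-1}:=\sqrt\Delta\sum_{i<j}Gv_i,\qquad M_{j-1}:=T_{q-t_{j-1}}(y_{j-1}),\qquad d_j:=\|(I-P_{j-1})M_{j-1}\| .$$
It then chooses a unit vector $v_j$, orthogonal to its predecessors, with
$$\langle v_j,M_{j-1}\rangle=\beta_j:=\min\{b_j,d_j\}.$$
This can be done by a Borel rule, because the orthogonal complement of the predecessors has dimension at least 2. The output is $z:=\sqrt\Delta\sum_jv_j$. The product $Gv_m$ is not needed.

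By Lemma 3, $y:=Gz$ has the law of $\sqrt q\,Z$, and (5) holds. Therefore
$$E\,R(z)^2=q+\psi_q(q)-2\sqrt\Delta\sum_jE\beta_j .\tag{9}$$

We show that $\beta_j$ is close to $b_j$. For $i<j$,
$$\langle v_i,M_{j-1}\rangle-\beta_i=E\big[\langle v_i,T(y)-M_{i-1}\rangle\mid\mathcal F_{j-1}\big].$$
This has mean square at most $L^2/n$, by Lemma 2 applied conditionally on $\mathcal F_{i-1}$. Also, $\|M_{j-1}\|$ has mean square $\psi_q(t_{j-1})$ and variance at most $L^2/n$. Hence there are nonnegative random variables $X,Y$, with $EX\le L\sqrt{m/n}$ and $EY\le2L/\sqrt n$, such that
$$\|P_{j-1}M_{j-1}\|\le\Big(\sum_{i<j}b_i^2\Big)^{1/2}+X,\qquad \|M_{j-1}\|\ge\sqrt{\psi_q(t_{j-1})}-Y .$$
The norms and square roots in this display are at most 1. So (7) gives $d_j^2\ge b_j^2-2(X+Y)$. Using $n\ge m^5$, we conclude that
$$E\beta_j\ge b_j-\sqrt{6L}\,(m/n)^{1/4}\ge b_j-\sqrt{6L}/m .$$
Substitution of this and (8) in (9) yields
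$$E\,R(z)^2\le J(q)+(2+2\sqrt{6L})\,m^{-1/2}\le\rho^2+8L\,m^{-1/2}.$$

The final assertion follows from (a) with $m=k+1$ and (b) with $m=\min\{k,\lfloor n^{1/5}\rfloor\}$. ∎

## 5. Two Thresholds.

Let $e:=n^{-1/2}(1,\dots,1)$, let $\sigma>0$, and let $\zeta$ be a standard normal variable. With $G$ as before, consider (1) for
$$F(x):=x-e-\sigma G\varphi(x)\tag{10}$$
in the following two cases.

*The cube.* Here $C=Q_n:=[-n^{-1/2},n^{-1/2}]^n$ and $\varphi(x)=x$, so that (1) is a linear complementarity problem with upper and lower bounds. Put $p:=1$ and
$$\sigma_c:=\Pr\{0<\zeta<\sqrt{8/\pi}\}^{-1/2}\approx1.50 .$$

*The ball.* Here $C$ is the unit ball and $\varphi(x)=x^{\otimes p}$ for a fixed integer $p\ge1$, so that $F$ is a random polynomial map of degree $p$. Put $\sigma_c:=(p-1)^{-1/2}$, which is $+\infty$ for $p=1$.

In both cases a solution exists for every $G$, by Lemma 1.

**Theorem 3.** *Fix either case and fix $\sigma$.*

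*(a) If $\sigma\le\sigma_c$, then for each $\varepsilon>0$ there is a $k$ with the following property. For all large $n$, some method with $k$ evaluations returns a point of gap at most $\varepsilon$, with probability at least $1-\varepsilon$.*

*(b) If $\sigma>\sigma_c$, then there is a $c>0$ with the following property. For all large $n$, every method with at most $cn$ evaluations returns a point of gap at least $c$, with probability at least $1-\exp(-cn)$.*

**Proof.** Put $T(y):=\varphi(\Pi_C(e+\sigma y))$. Since $\varphi$ is $p$-Lipschitz on $C$, we may take $L=\max\{1,p\sigma\}$. By (2),
$$R(\varphi(x))^2\le p^2\operatorname{gap}(x)\qquad(x\in C).\tag{11}$$
If $x=\Pi_C(e+\sigma Gz)$, then $e+\sigma Gz-x\in N_C(x)$, and hence
$$\operatorname{gap}(x)\le2\operatorname{res}(x)\le2\sigma\|G(z-\varphi(x))\| .\tag{12}$$

An evaluation of $F$ can be simulated by one product. By (11) and Theorem 2(a), with $m$ a small multiple of $n$, the conclusion of (b) holds whenever $\liminf_n\rho>0$.

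In both cases we will see that $\psi_q(t)$ converges uniformly to a limit $\bar\psi_q(t)$ as $n\to\infty$. Suppose $\liminf_n\rho=0$. Lemma 4(d) and compactness then give a $q\in[0,1]$ with $\bar\psi_q(q)=q$ and $\bar\psi_q(t)\ge t$ on $[0,q]$. Since $\bar\psi_0(0)=1$, this $q$ is positive, and so
$$\bar\psi_q(q)=q,\qquad\bar\psi_q'(q)\le1 .\tag{13}$$
To prove (b), it therefore suffices to show that (13) forces $\sigma\le\sigma_c$.

*The cube.* The projection acts on each coordinate separately, so $\psi_q=\bar\psi_q$ does not depend on $n$. Put $a:=1/(\sigma\sqrt q)$ and
$$h(a):=E\min\{(a+\zeta)^2,a^2\},\qquad w(a):=\Pr\{0<\zeta<2a\}.$$
Then $\psi_q(q)=h(a)/a^2$, and Lemma 4(a) gives $\psi_q'(q)=\sigma^2w(a)$. Condition (13) thus reads
$$h(a)=\sigma^{-2},\qquad w(a)\le h(a).$$
Let $\nu$ be the standard normal density. Integration by parts gives
$$h(a)=a^2+\int_0^{2a}(s^2-2as)\nu(s)\,ds=w(a)+a\big(a-\sqrt{2/\pi}\big).$$
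Moreover $h'(a)=2a-2\int_0^{2a}s\nu(s)\,ds>0$, because $s\nu(s)<1/2$. So $h$ increases from $0$ to $\infty$.

The equation $h(a)=\sigma^{-2}$ therefore has exactly one root, and the corresponding $q=h(a)/a^2$ lies in $(0,1]$. The inequality $w(a)\le h(a)$ means $a\ge\sqrt{2/\pi}$. At the root, this is equivalent to
$$\sigma^{-2}\ge h(\sqrt{2/\pi})=w(\sqrt{2/\pi})=\sigma_c^{-2}.$$
Hence (13) is solvable exactly when $\sigma\le\sigma_c$, and (b) follows.

If (13) holds, convexity gives $\psi_q(t)\ge t$ on $[0,q]$. Then $\chi_q(t)=t$, so $\rho=0$. Each product is available from one evaluation of $F$, so we may run the method of Theorem 2(b). From its output $z$, one more evaluation gives $x:=T(Gz)\in C$. By (12), $\operatorname{gap}(x)\le2\sigma\|G\|R(z)$. Part (a) follows from Lemma 2 and Markov's inequality on taking $m$ large.

*The ball.* The Gram matrix of $e,Z,Z',Z''$ tends in probability to the identity. Since $\langle\varphi(x),\varphi(x')\rangle=\langle x,x'\rangle^p$, Definition 4 gives the uniform limit
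$$\bar\psi_q(t)=\Big(\frac{1+\sigma^2t}{1+\sigma^2q}\Big)^p .$$
Condition (13) requires $q=1$ and $p\sigma^2\le1+\sigma^2$, that is, $\sigma\le\sigma_c$. This proves (b).

For (a), let $x_0:=e$ and $x_{j+1}:=\Pi_C(e+\sigma G\varphi(x_j))$. Each step costs one evaluation. Orthogonalize any fixed number of the vectors $\varphi(x_j)$ as in Section 4. By Lemma 3, the Gram matrix of $e$ and the resulting $g_i$ tends in probability to the identity. Therefore, in probability,
$$\langle e,G\varphi(x_j)\rangle\to0,\qquad\langle G\varphi(x_i),G\varphi(x_j)\rangle-\langle x_i,x_j\rangle^p\to0 .$$
By induction, $\|x_j\|\to1$ and $\langle x_j,x_{j+1}\rangle\to r_j$, where
$$r_0=(1+\sigma^2)^{-1/2},\qquad r_{j+1}=\Gamma(r_j),\qquad\Gamma(r):=\frac{1+\sigma^2r^p}{1+\sigma^2}.$$
For $\sigma\le\sigma_c$ we have $\Gamma(1)=1$ and $0\le\Gamma'<1$ on $[0,1)$, so $r_j$ increases to 1. Apply (12) with $z=\varphi(x_j)$ and $x=x_{j+1}$. Its right side tends in probability to $2\sigma(2-2r_j^p)^{1/2}$, which is less than $\varepsilon$ for large $j$. This proves (a). ∎

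Condition (13) is the mean-field criterion for the absence of chaos in a random network [17], [25]. A related transition in the number of equilibria on a sphere is studied in [8]. Those works concern particular dynamics or counts of solutions. Theorem 3 shows that, for our two families, the criterion governs every method with $o(n)$ evaluations.

The affine family on the ball is easy for every $\sigma$, although it uses the same map $F$ as the family on the cube. The difficulty on the cube thus depends on the shape of the constraints.

## 6. Optimality of Broyden's Method.

We conclude by matching the bound of Theorem 1. Let $\mathcal A(n,H)$ be the class of problems (1) with $C=Q_n$, $F$ affine and $\|F'\|_F\le H$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for all $n$ and all $H>0$.*

*(a) Let $k\ge1$. On every problem in $\mathcal A(n,H)$, the iteration (3)–(4) with $\varphi(x)=x$ and $B_0=0$ finds a point of gap at most $4H/\sqrt k$ within $k+1$ evaluations.*

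*(b) Let $1\le k\le cn$. For every method with $k$ evaluations, there is a problem in $\mathcal A(n,H)$ on which its output has gap at least $cH/\sqrt k$ with probability at least $1/2$.*

*Consequently, once $n$ and $H/\varepsilon$ exceed an absolute constant, the least number of evaluations that ensures gap at most $\varepsilon$ with probability $2/3$ throughout $\mathcal A(n,H)$ lies between two absolute multiples of*
$$\min\{n,\ H^2/\varepsilon^2\}.$$

**Proof.** Part (a) is Theorem 1(a) with $D=2$.

For (b), let $F_d$ be the random map (10) on $Q_d$ with $\sigma=2>\sigma_c$. By Theorem 3(b), there are constants $c_0>0$ and $d_0$ with the following property. For $d\ge d_0$, every method with at most $c_0d$ evaluations of $F_d$ has gap at least $c_0$ with probability at least $0.9$. Fix an integer $K\ge\max\{d_0,1/c_0\}$, assume $k\le n/K$, and put $d:=Kk$.

We transfer $F_d$ to $Q_n$. Let $r:=\lfloor n/d\rfloor$, and choose disjoint sets $I_1,\dots,I_d$ of $r$ coordinates each. Define $S:R^n\to R^d$ by
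$$(Sx)_i:=\frac{\sqrt n}{r\sqrt d}\sum_{j\in I_i}x_j .$$
Then $SQ_n=Q_d$ and $\|S\|^2=n/(rd)\le2$. Put
$$F(x):=\frac{H}{10\sqrt d}\,S^TF_d(Sx).$$
An evaluation of $F$ can be simulated by one of $F_d$. Since $SQ_n=Q_d$, the gap of $F$ at $x$ is $H/(10\sqrt d)$ times the gap of $F_d$ at $Sx$. Any method with $k\le c_0d$ evaluations of $F$ therefore returns a point $x$ with
$$\operatorname{gap}(x)\ge\frac{c_0H}{10\sqrt{Kk}}\tag{14}$$
with probability at least $0.9$.

We have $E\|I-2G\|_F^2=5d$. So with probability at least $0.8$ we have $\|I-2G\|_F\le5\sqrt d$, and then $\|F'\|_F\le H$. This event and (14) occur together with probability at least $0.7$. By Fubini's theorem, some fixed $G$ gives a problem in $\mathcal A(n,H)$ for which (14) has probability at least $1/2$ over the seed. This proves (b) with $c:=\min\{1/K,\ c_0/(10\sqrt K)\}$.

In the last assertion, the lower bound follows from (b). The upper bound follows from (a) and the fact that $n+1$ evaluations determine an affine map. ∎

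The Frobenius norm in this theorem cannot be replaced by the Lipschitz constant. The map $F_n$ is 7-Lipschitz with probability tending to one, yet by Theorem 3(b) a fixed small accuracy already requires a number of evaluations proportional to $n$.
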